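# LOW REGRESSION QUANTILES CAN RECOVER A SYMMETRIC INDEX WHOSE POPULATION SLOPE IS ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a single-index model with normal covariates and even mean and scale functions, the population slope of linear quantile regression is zero at every level. We show that the direction of the sample slope can nevertheless be consistent for the index. The errors may be absent, bounded below with a power-law density at the endpoint, or homoscedastic normal. The lower boundary of the response (the mean function, for normal errors) must have a well-separated, nondegenerate minimum at the center. For levels with $\tau\to0$, $n\tau\to\infty$, $p=O(n\tau)$ and a logarithmic side condition, the scaled cotangent of the angle to the index has an absolute Student limit. Consistency is attainable at such levels exactly when $p=o(n^{3/4})$ without noise, $p=o(n^{2/5})$ with uniform or exponential errors, and $p=o(\sqrt{\log n})$ with normal errors. One choice of level attains all of these thresholds.

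*Key words and phrases:* Dimension reduction, extremal quantile regression, link violation, phase retrieval, single-index model, symmetric dependence.

## 1. Introduction

Brillinger (1983) and Li and Duan (1989) showed that a linear fit can estimate the index of a nonlinear regression up to a constant. That constant vanishes for an even link, and linear fits are regarded as useless in this case. The standard remedies change the estimator. Cook and Weisberg (1991), Li (1992) and Mondelli and Montanari (2019) use second moments of the covariates. Prendergast and Garnham (2016) fold the data, and Thrampoulidis and Rawat (2017) lift the problem to a space of matrices.

Consider $n$ independent observations from the model

$$Y=G(\mathbf x^\top\boldsymbol\beta_0)+\sigma(\mathbf x^\top\boldsymbol\beta_0)\varepsilon,\qquad \mathbf x\sim N(0,I_p),\quad\|\boldsymbol\beta_0\|=1,\tag{1.1}$$

with $\varepsilon$ independent of $\mathbf x$. With $\rho_\tau(r)=\tau r+(-r)_+$, the regression quantile of Koenker and Bassett (1978) is

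$$(\hat u_\tau,\hat{\boldsymbol\beta}_\tau)=\operatorname*{argmin}_{u,\boldsymbol\beta}\sum_{i=1}^n\rho_\tau(Y_i-u-\mathbf x_i^\top\boldsymbol\beta).\tag{1.2}$$

Zhu, Huang and Li (2012) proved, under a linearity condition, that the population slope is $\kappa\boldsymbol\beta_0$, and they estimated the index by $\hat{\boldsymbol\beta}_\tau/\|\hat{\boldsymbol\beta}_\tau\|$. Their theorem permits $\kappa=0$. If $G$ and $\sigma$ are even, then $(\mathbf x,Y)$ and $(-\mathbf x,Y)$ have the same law, so by convexity the zero slope minimizes the population loss at every level.

What does their estimator estimate in that case? The sample slope is pure sampling error, but the estimator uses only its direction. We show that this error can point along the index. Our results concern low levels with $p=O(n\tau)$, under the error, curvature and level conditions of Section 2.

(a) We find the limit law of the angle between $\hat{\boldsymbol\beta}_\tau$ and $\pm\boldsymbol\beta_0$, with exact constants. The dimension may be fixed or may grow as fast as $n\tau$.

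(b) We give a necessary and sufficient condition for consistency at these levels, and deduce sharp thresholds for $p$. Without noise the threshold is $n^{3/4}$, and for fixed $p$ the angle can be of order $(\log n/n)^{3/2}$.

Three lines of earlier work are closest.

- Angrist, Chernozhukov and Fernández-Val (2006) treated misspecified quantile regression for fixed $\tau$ and $p$. Chernozhukov (2005) treated $\tau\to0$ for fixed $p$ and linear tail quantiles. Bai et al. (2021) treated proportional dimension for fixed $\tau$ in a linear model. Here misspecification, a vanishing level and growing dimension occur together.
- PhaseMax (Bahmani and Romberg (2017); Goldstein and Studer (2018)) is an unlifted linear program for the known link $|z|$. It needs an anchor vector. With a random anchor, the exact-recovery guarantee of Goldstein and Studer requires $n$ of order $p^{3/2}$. In the noiseless case, (1.2) attains the weaker goal of consistency once $n/p^{4/3}\to\infty$, with no anchor and an unknown link.
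- Chen, Fannjiang and Liu (2015) built a spectral method on the fact that observations with small responses have covariates nearly orthogonal to the signal. The same geometry drives our results.

Spectral methods tolerate larger $p$ than (1.2) does. Our contribution is to show that the unmodified linear fit can succeed under symmetry, and to determine when it does.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2. Estimation under a Symmetric Link

Write $Z=\mathbf x^\top\boldsymbol\beta_0$ and $m=n\tau$, and let $\xi_\tau$ be the marginal $\tau$-th quantile of $Y$. We consider two classes of errors.

**(E1)** $\varepsilon\ge\varepsilon_*$, and $\varepsilon-\varepsilon_*$ has a density $f(e)\sim c_0e^{\alpha-1}$ as $e\downarrow0$, where $c_0,\alpha>0$. The noiseless case $\varepsilon\equiv\varepsilon_*=0$ is included as $\alpha=0$. Put
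$$g=G+\varepsilon_*\sigma,\qquad k=\alpha+\tfrac12,\qquad h=\frac{\xi_\tau-g(0)}{g''(0)},\qquad\Lambda(x)=x_+^k.$$

**(E2)** $\varepsilon$ is standard normal and $\sigma$ is a positive constant. Put
$$g=G,\qquad h=\frac{\sigma}{g''(0)\sqrt{2\log(1/\tau)}},\qquad\Lambda(x)=e^x.$$

Conditions (i)–(iii) of Appendix A.1 require that $G$ and $\sigma$ be even and smooth near zero, and that $g$ have a well-separated, nondegenerate global minimum there. They also require

$$\tau\to0,\qquad m\to\infty,\qquad p=O(m),\qquad h\log m\to0.\tag{2.1}$$

We call such levels *admissible*. Under (E1) we have $h\asymp\tau^{1/k}$, so the last requirement holds whenever $\tau\le n^{-c}$ for some $c>0$. Under (E2) it says that $\log m=o(\sqrt{\log n})$.

### 2.1. The sample slope

Two constants $\varrho$ and $V$ enter the limit. They depend on $\Lambda$ and on $d=\lim d_n$, where $d_n=\{(p-1)/m\}^{1/2}$.

If $d=0$, put $(\varrho,V)=(1/k,1/(k+1))$ under (E1), and $(\varrho,V)=(1,1)$ under (E2).

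If $d>0$, let $N$ be standard normal, write $[y]=\min(y_+,1)$, and put $\omega=[t(a+rN-x)]$. By Lemma 3 below, the system

$$E\!\int\omega\,\mathrm d\Lambda(x)=1,\quad E\!\int\mathbf 1(0<\omega<1)\,\mathrm d\Lambda(x)=d^2,\quad E\!\int\omega^2\,\mathrm d\Lambda(x)=r^2d^2t^2\tag{2.2}$$

has a unique solution $(a,r,t)$ with $r,t>0$. Put $\varrho=r/d$ and $V=E\int\omega^2\Lambda(x)\,\mathrm dx$.

Decompose the slope as $\hat{\boldsymbol\beta}_\tau=g''(0)(\hat b\,\boldsymbol\beta_0+\hat\gamma)$ with $\hat\gamma\perp\boldsymbol\beta_0$, and let $\bar Z=n^{-1}\sum_iZ_i$.

**Theorem 1.** *Assume conditions* (i)–(iii). *Suppose that $d_n\to d$, and that $p$ is fixed or $p\to\infty$. Then*

$$\left(\sqrt n\,\bar Z,\ \ \frac{\hat b-\bar Z}{\sqrt{Vh/m}},\ \ \frac{m\|\hat\gamma\|^2}{(p-1)\varrho^2h^2}\right)\Rightarrow(N_1,N_2,\mathcal X).$$

*The three limits are independent, and $N_1,N_2$ are standard normal. The variable $\mathcal X$ is distributed as $\chi^2_{p-1}/(p-1)$ for fixed $p$, and equals $1$ if $p\to\infty$.*

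The theorem has a geometric reading. At a low level, the fitted hyperplane is nearly tangent to the lower boundary of the data at the *sample* mean. Its slope along $\boldsymbol\beta_0$ is therefore about $g'(\bar Z)$, plus an error of order $(h/m)^{1/2}$. The boundary is flat in all orthogonal directions, and each of those slopes has the smaller order $h/m^{1/2}$.

### 2.2. The direction of the sample slope

Let $\theta_n\in[0,\pi/2]$ be the angle between the lines spanned by $\hat{\boldsymbol\beta}_\tau$ and $\boldsymbol\beta_0$, and put

$$\Delta_n=\varrho h\left(\frac{p-1}{\tau+Vh}\right)^{1/2}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, $\Delta_n\cot\theta_n\Rightarrow|\mathsf t|$. Here $\mathsf t$ has Student's distribution with $p-1$ degrees of freedom for fixed $p$, and is standard normal if $p\to\infty$.*

*Under* (i)–(iii) *alone, $\theta_n\to0$ in probability if and only if*
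$$\frac{ph^2}{\tau+h}\to0.\tag{2.3}$$
*If this ratio tends to infinity, then $\theta_n\to\pi/2$ in probability.*

**Theorem 3.** *Assume conditions* (i) *and* (ii), *and define*
$$p_n^*=\begin{cases}n^{3/4-\alpha/2}&\text{under (E1) with }\alpha\le1/2,\\ n^{2/(3+2\alpha)}&\text{under (E1) with }\alpha\ge1/2,\\ \sqrt{\log n}&\text{under (E2).}\end{cases}$$
*Some admissible sequence of levels gives $\theta_n\to0$ in probability if and only if $p=o(p_n^*)$. In that case*
$$\tau=\max(p,\log n)/n\tag{2.4}$$
*is such a sequence. If $p/p_n^*\to\infty$, then $\theta_n\to\pi/2$ in probability along every admissible sequence.*

The level (2.4) uses no knowledge of $G$, $\sigma$ or the error law.

By affine equivariance, the results hold for any nonsingular normal design, with the index standardized and angles measured in the inner product given by $\operatorname{Var}(\mathbf x)$. Replacing $Y$ by $-Y$ gives the corresponding results for a maximum and levels near one.

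## 3. Examples

Table 1 lists consequences of Theorems 2 and 3.

*Table 1. Dimension thresholds, and rates for fixed $p$, at the level (2.4).*

| Errors | Threshold $p_n^*$ | Exact order of $\theta_n$ for fixed $p$ |
|---|---|---|
| None | $n^{3/4}$ | $(\log n/n)^{3/2}$ |
| Centered $\chi_1^2$ | $n^{1/2}$ | $(\log n/n)^{1/2}$ |
| Uniform or exponential | $n^{2/5}$ | $(\log n/n)^{1/3}$ |
| Homoscedastic normal | $(\log n)^{1/2}$ | $(\log n)^{-1/4}$ |

**No noise.** Here $h\sim\pi\tau^2/4$ for every link satisfying (ii). When $p=o(m)$,
$$\Delta_n\sim(\pi/2)\,\tau^{3/2}\sqrt{p-1}.$$
Since $h=o(\tau)$, Theorem 1 gives $\hat b/\bar Z\to1$ in probability. The sampling error in the covariate mean is what breaks the symmetry.

**Heteroscedastic exponential errors.** Let $Y=Z^2+(1+Z^2)^{1/2}\varepsilon$, with $\varepsilon+1$ standard exponential. Then $g''(0)=1$ and $h\sim(9\pi/16)^{1/3}\tau^{2/3}$. When $p=o(m)$, we have $\Delta_n\sim\{10(p-1)h/9\}^{1/2}$.

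Now $\tau=o(h)$, so $\hat b-\bar Z$ dominates $\bar Z$. The exchange between these two terms explains the change of exponent at $\alpha=1/2$ in Theorem 3.

## 4. Discussion

A zero population slope does not decide whether the direction of a linear fit is consistent. The shape of the sampling error matters too. Under our conditions, that error is elongated along the index by the diverging factor $(\tau+Vh)^{1/2}/(\varrho h)$. Consistency holds exactly when this factor dominates $\sqrt p$.

The necessity statements concern the estimator (1.2) at admissible levels, and are not minimax bounds. We have not treated levels with $n\tau=o(p)$, unbounded lower tails other than the normal, or nonnormal covariates. The population slope being zero also means that $\hat{\boldsymbol\beta}_\tau$ must be normalized before any subsequent smoothing step.

## Appendix: Technical Conditions and Proofs

### A.1. Technical conditions

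(i) Model (1.1) holds with $p=p_n\ge2$ and with (E1) or (E2). The functions $G,\sigma$ and the law of $\varepsilon$ do not depend on $n$.

(ii) $G$ and $\sigma$ are even, measurable, and infinitely differentiable near zero, with $\sigma\ge0$ and $\sigma(0)>0$. Moreover, $g''(0)>0$ and $\inf_{|z|\ge\delta}g(z)>g(0)$ for every $\delta>0$.

(iii) The levels $\tau=\tau_n$ satisfy (2.1).

We write "whp" for "with probability tending to one", $y_-=(-y)_+$, and $\phi$ for the standard normal density. Three known results are used.

**Convexity lemma** (Pollard (1991)). If random convex functions on $\mathbb R^j$ converge pointwise in probability to a deterministic function, the convergence is uniform on compact sets.

**Central limit theorem in total variation** (Prokhorov (1952)). Standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation.

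**Gaussian min-max theorem** (Gordon (1988); Thrampoulidis, Oymak and Hassibi (2014), Theorem II.1 and display (21)). Let $\mathbf W,\mathbf N,\boldsymbol\xi$ have independent standard normal entries. Let $\mathcal S,\Omega$ be compact, and let $\psi$ be continuous. Put
$$\Phi_1=\min_{w\in\mathcal S}\max_{\omega\in\Omega}\{\omega^\top\mathbf Ww+\psi(w,\omega)\},\qquad\Phi_2=\min_{w\in\mathcal S}\max_{\omega\in\Omega}\{\|w\|\mathbf N^\top\omega+\|\omega\|\boldsymbol\xi^\top w+\psi(w,\omega)\}.$$
Then $P(\Phi_1<v)\le2P(\Phi_2\le v)$. If both sets are convex and $\psi$ is convex-concave, then also $P(\Phi_1>v)\le2P(\Phi_2\ge v)$.

We use this comparison to find $\|\hat\gamma\|$. The fluctuations of $\hat b$ lie on a finer scale. We obtain them by conditioning on the residuals at a trial slope, which leaves two possible values for each relevant $Z_i$.

### A.2. Local coordinates

Rotate so that $\mathbf x_i=(Z_i,W_i)$, where $W_i\sim N(0,I_{p-1})$ is independent of $(Z_i,Y_i)$. After an affine change of $Y$, we may assume that
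$$Y=g(Z)+\sigma(Z)\eta,\qquad g(0)=0,\quad g''(0)=\sigma(0)=1.$$

Under (E1), $\eta$ is a positive multiple of $\varepsilon-\varepsilon_*$. We put $\eta^\circ=\eta$.

Under (E2), let $\varsigma$ be the rescaled error standard deviation. Redefine $h$ by $\tau=h^{3/2}\varsigma^{-1}\phi(\varsigma/h)$, which changes it by a factor $1+o(1)$. Take $\eta=\varsigma\varepsilon+\varsigma^2/h$, a shift that affects only the intercept, and put $\eta^\circ=0$. Then $\eta/h$ has density
$$\tau h^{-1/2}\exp\{x-h^2x^2/(2\varsigma^2)\}.\tag{A.1}$$

By the Morse lemma with parameters, there are smooth functions $\ell(b,e)$ and $\zeta(s,b,e)$ near the origin, with $\partial_s\zeta>0$, such that
$$g(\zeta)+\{\sigma(\zeta)-1\}e-b\zeta=\ell(b,e)+s^2/2.$$
They satisfy $\zeta(-s,-b,e)=-\zeta(s,b,e)$, and $\partial_s\zeta=\partial_b\zeta=1$ at the origin. Also
$$\zeta(0,b,e)=b\{1+O(b^2+|e|)\},\qquad\partial_b\ell=-\zeta(0,b,e),\qquad\partial_e\ell=O(b^2).$$

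Fix a small $\delta>0$, and let $I=\{i:|Z_i|\le\delta,\ \eta_i^\circ\le\delta\}$. For a deterministic $b=b_n\to0$ and $i\in I$, define $S_i,T_i,R_i$ by
$$Z_i=\zeta(\sqrt hS_i,b,\eta_i^\circ),\qquad T_i=\frac{\eta_i+\ell(b,\eta_i^\circ)-\ell(b,0)}h,\qquad R_i=\frac{Y_i-bZ_i-\ell(b,0)}h=T_i+\frac{S_i^2}2.$$
This parabolic scaling is familiar from frontier estimation (Gijbels et al. (1999)). Put $B=S^2+T$ under (E1), and $B=S^2$ under (E2).

Let $I_b=\{i\in I:\sqrt h|S_i|\le\delta/2\}$. For large $n$, membership in $I_b$ is preserved by $S_i\mapsto-S_i$, and $I_b$ contains every $i\in I$ with $|Z_i|\le\delta/4$. Below, $J$ is either $I$ or $I_b$, and $\mathbb P_nf=m^{-1}\sum_{i\in J}f_i$.

Let the $N_i$ be independent standard normal vectors of a fixed dimension, independent of all $(Z_i,\eta_i)$. They are scalar unless stated otherwise. Let $\mu_n$ be $\tau^{-1}$ times the law of $(S_i,T_i,N_i)$ restricted to the event $i\in J$.

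Let $\mu$ be the product of Lebesgue measure for $S$, the normal law for $N$, and the following measure for $T$:
$$c_1x_+^{\alpha-1}\mathrm dx\ \ (\alpha>0),\qquad\text{a mass }c_1\text{ at }0\ \ (\alpha=0),\qquad\phi(0)e^x\mathrm dx\ \ \text{under (E2)}.$$
Choose $c_1$ so that $\mu(R\le1)=1$ under (E1). Integration over $S$ gives
$$\mu(R\le x)=\Lambda(x),\qquad\int_{R\le x}S^2\,\mathrm d\mu=\int_{-\infty}^x\Lambda(y)\,\mathrm dy.\tag{A.2}$$

A change of variables shows that $\mathrm d\mu_n/\mathrm d\mu$ is uniformly bounded and tends to one uniformly on bounded sets. Under (E2), the normalization comes from (A.1). Under (E1), the same change of variables at $b=0$ shows that $P(Y\le h)/h^k$ has a positive limit, and $\tau=P(Y\le h)$ fixes the normalization.

Since $m\to\infty$, truncation and Chebyshev's inequality give
$$\mathbb P_nf\to\int f\,\mathrm d\mu\quad\text{in probability, for each }f\in L^1(\mu).\tag{A.3}$$
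Let $\bar v=1+B^{1/2}+\|N\|$. Every function $\bar v^j\mathbf 1(R\le K\bar v)$ is $\mu$-integrable. Under (E1) this holds because $B\le2R$. Under (E2) it holds because $(R,S)$ has measure $e^R\mathrm dR\,\phi(S)\mathrm dS$.

Let $\Lambda_n(x)=\mu_n(R\le x)$. Define $a_0$ and $a_n$ by $\Lambda(a_0)=\Lambda_n(a_n)=1$, and put $\lambda=\Lambda'(a_0)$. Then $a_n\to a_0$, and
$$\Lambda_n(a_n+x)-1=\{\lambda+o(1)\}x\ \ \text{as }n\to\infty,\ x\to0;\qquad|\Lambda_n(a_n+x)-1|\le C|x|e^{|x|}.\tag{A.4}$$

**Lemma 1.** *Given $i\in I_b$ and $(|S_i|,\eta_i)$, let $M_i$ and $hv_i$ be the conditional mean and variance of $Z_i$. Then*
$$|M_i-b|\le C|b|(hB_i+b^2),\qquad|Z_i-M_i|\le C\sqrt h|S_i|,$$
*and $v_i=S_i^2\{1+o(1)\}$ uniformly where $B_i$ is bounded.*

*Proof.* With $s=\sqrt h|S_i|$ and $e=\eta_i^\circ$, the two possible values of $Z_i$ are $\zeta(\pm s,b,e)$. Their probabilities are proportional to $\phi(\zeta)\partial_s\zeta$ evaluated at $(\pm s,b,e)$.

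The mean $M(s,b,e)$ is therefore smooth, even in $s$ and odd in $b$. Hence $M/b$ is smooth, even in each of $s$ and $b$, and equal to one at the origin. It follows that $M/b=1+O(s^2+b^2+e)$.

The two values differ by at most $Cs$. As $(s,b,e)\to0$, their difference is $2s\{1+o(1)\}$ and both probabilities tend to $1/2$. ∎

### A.3. A localized linear program

For a real number $z$, define
$$F_{J,z}(u,b,\gamma)=-m(u+bz+\gamma^\top\bar W)+\sum_{i\in J}(u+bZ_i+\gamma^\top W_i-Y_i)_+,$$
where $\bar W$ is the mean of all $n$ vectors. With all indices included and $z=\bar Z$, this is the objective in (1.2) up to a constant.

In this subsection $z_n=O(n^{-1/2})$ and $b_n=z_n+O(s_n)$ are deterministic, where $s_n=(h/m)^{1/2}$. The coordinates of A.2 are taken at $b=b_n$. Since $\tau^2=O(h)$,
$$|b_n|(h+b_n^2)=o(s_n).\tag{A.5}$$

Put $U_i=(Z_i-z_n)/\sqrt h$. On $I$ we have $hB_i\le C$, so the expansions of $\zeta$ give $|U_i|\le C(1+B_i^{1/2})$. They also give $U_i-S_i\to0$ uniformly where $B_i$ is bounded.

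The substitution
$$u=\ell(b_n,0)+ha-\sqrt h\,cz_n,\qquad b=b_n+\sqrt h\,c,\qquad\gamma=hw$$
turns $F_{J,z_n}$ into a constant plus $mhL$, where
$$L(a,c,w)=-a-w^\top\bar W+\mathbb P_n(a+cU+w^\top W-R)_+.$$
We also use $L^0(a,c,w)=-a+\mathbb P_n(a+cU+w^\top N-R)_+$.

**Lemma 2.** *Let $d_n\to0$, and let $N$ have any fixed dimension. Uniformly for bounded $x=(x_1,x_2,x_3)$,*
$$L^0(a_n+d_nx_1,d_nx_2,d_nx_3)-L^0(a_n,0,0)=d_nx^\top\Gamma_n+\tfrac12d_n^2(\lambda x_1^2+x_2^2+\lambda\|x_3\|^2)+o_p(d_n^2),$$
*where $\Gamma_n=\mathbb P_n\{\mathbf 1(R\le a_n)(1,U,N)\}-(1,0,0)$. Moreover,*
$$\sqrt m\,\Gamma_n-(0,(b_n-z_n)/s_n,0)\Rightarrow N(0,\operatorname{diag}(1,V,1,\dots,1)).$$

*Proof.* When $x_2=0$, the expected increment is
$$E\int_0^{d_n(x_1+x_3^\top N)}\{\Lambda_n(a_n+y)-1\}\,\mathrm dy=\tfrac12d_n^2\lambda(x_1^2+\|x_3\|^2)+o(d_n^2),$$
by (A.4).

Next let $(a,c,w)\to(a_0,0,0)$ along any sequence. Use primes for the coordinates at the slope $b'=b_n+\sqrt hc$. The formula for $\partial_b\ell$ shows that $R-cU-R'$ is a deterministic $o(1)$. Thus
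$$\partial_cEL^0=\tau^{-1}E\{U_i\mathbf 1(R'_i<a+w^\top N_i+o(1));\ i\in J\}.$$

Replacing $J$ by $I_{b'}$ affects only points with $|S'|\ge\delta/(8\sqrt h)$. Their contribution is $O(e^{-c'/h})$ for some $c'>0$. Under (E2) this is a normal tail bound. Under (E1) it follows from $\mathbf 1(R'<y)\le e^{y-R'}$. The contribution is $o(m^{-1/2})$, because $h\log m\to0$.

On $I_{b'}$ we may replace $Z_i$ by its conditional mean, since the indicator does not depend on the sign of $S_i'$. The mass of the indicator tends to one. Lemma 1 and (A.5) then give
$$\partial_cEL^0=c+(b_n-z_n)/\sqrt h+o(|c|+m^{-1/2}).\tag{A.6}$$
At $(a_n,0,0)$ this is the mean of the second coordinate of $\Gamma_n$. The other coordinates have mean zero. Integrating (A.6) in $c$ shows that the increment minus $d_nx^\top\Gamma_n$ has the stated quadratic as its mean, up to $o(d_n^2)$.

Each summand of this remainder is bounded by $Cd_n\bar v\,\mathbf 1(|R-a_n|\le Cd_n\bar v)$. By dominated convergence, the remainder has variance $o(d_n^2/m)=o(d_n^4)$. The convexity lemma makes the expansion uniform.

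The limit of $\Gamma_n$ follows from Lyapunov's theorem, since (A.2) gives $\int_{R\le a_0}S^2\mathrm d\mu=V$. ∎

For $r\ge0$ and $y=a+rN-R$, define
$$\Psi(a,r)=-a+\sup_\omega\Big\{\int\omega y\,\mathrm d\mu-rd\|\omega\|\Big\}.$$
The norm is that of $L^2(\mu)$. The supremum is over functions $0\le\omega\le1$ with $\int\omega(1+|R|+|N|)\,\mathrm d\mu<\infty$.

**Lemma 3.** *If $d>0$, then $\Psi$ has a unique minimizer $(a_*,r_*)$, and $r_*>0$. The supremum there is attained at $\omega_*=[t_*y]$, where $(a_*,r_*,t_*)$ is the unique solution of (2.2) with $r,t>0$.*

*Proof.* The function $\Psi$ is finite, convex and lower semicontinuous. Test it with indicators of bounded subsets of $\{N\ge2d\}$ of measures $1/2$ and $2$. This gives $\Psi\ge\max(a,-a/2)+c'r-C$ with $c'>0$, so a minimizer exists.

The unique minimizer of $\Psi(\cdot,0)$ is $a_0$. Let $\mathcal E=\{R\le a_0\}$. Since $\|\omega\|\ge\int_{\mathcal E}\omega\,\mathrm d\mu$,
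$$\Psi(a_0,r)\le-a_0+\int(a_0+rN-rd\mathbf 1_{\mathcal E}-R)_+\mathrm d\mu=\Psi(a_0,0)-rd+o(r).$$
Hence every minimizer has $r>0$.

Let $H_t(y)=\max_{0\le\omega\le1}\{\omega y-\omega^2/(2t)\}$, which is attained at $[ty]$, and let $H_0=0$. For $r>0$ we have $rd\|\omega\|=\inf_{t>0}\{\|\omega\|^2/(2t)+r^2d^2t/2\}$. Therefore
$$\Psi(a,r)=\max_{t\ge0}Q(a,r,t),\qquad Q=-a+\int H_t(y)\,\mathrm d\mu-r^2d^2t/2.\tag{A.7}$$
The derivative $\partial_tQ=\frac12\{\int\min(y_+,1/t)^2\mathrm d\mu-r^2d^2\}$ is strictly decreasing, and $Q\to-\infty$ as $t\to\infty$. So the maximizing $t$ is unique and locally bounded in $(a,r)$. The envelope theorem gives
$$\nabla\Psi=\Big(\int\omega\,\mathrm d\mu-1,\ \int\omega N\,\mathrm d\mu-rd^2t\Big),\qquad\omega=[ty].$$
At a stationary point, $t>0$ and $\|\omega\|=rdt$. Integration by parts gives $\int\omega N\,\mathrm d\mu=rt\,\mu(0<\omega<1)$. Thus minimizers correspond exactly to solutions of (2.2).

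At a minimizer, $\int\omega_*\mathrm d\mu=1$ and $\int\omega_*N\,\mathrm d\mu=d\|\omega_*\|$. The objective evaluated at $\omega_*$ is therefore constant in $(a,r)$. Hence $\omega_*$ also attains the supremum at any other minimizer $(a',r')$. By the derivation of (A.7), $\omega_*=[t'(a'+r'N-R)]$ for some $t'>0$. This forces $(a',r',t')=(a_*,r_*,t_*)$. ∎

When $d=0$, set $a_*=a_0$, $r_*=0$ and $\omega_*=\mathbf 1(R\le a_0)$. In both cases put $\Psi_*=\Psi(a_*,r_*)$ and $y_*=a_*+r_*N-R$. By (A.2), $V=\int\omega_*^2S^2\mathrm d\mu$.

**Lemma 4.** *Let $p\to\infty$, $d_n\to d$ and $0\le c_n=o(d_n)$. Then whp $L$ attains its minimum over $\{|c|\le c_n\}$. The minimum is $\Psi_*+o_p(1)$. Uniformly over the minimizers, $a=a_*+o_p(1)$ and $\|w\|/d_n=\varrho+o_p(1)$.*

*Proof.* Let $\bar a_n=a_*$ if $d>0$, and $\bar a_n=a_n$ if $d=0$. Consider the box
$$|a-\bar a_n|\le d_n,\qquad|c|\le c_n,\qquad\|w\|\le(\varrho+1)d_n.$$
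On the box, $w^\top\bar W=O_p(d_n^2\sqrt\tau)=o_p(d_n^2)$, so this term can be dropped.

Condition on all $(Z_i,\eta_i)$, and write $y_+=\max_{0\le\omega\le1}\omega y$. Let $(a,c)$ range over a compact rectangle, and let $r=\|w\|$ range over a compact set. By the minimax theorem, $(a,c)$ can be absorbed into the concave function
$$\psi(\omega)=\min_{a,c}\{-a+\mathbb P_n\omega(a+cU-R)\}.$$
Apply the Gaussian min-max theorem. In $\Phi_2$, the best direction of $w$ is that of $-\boldsymbol\xi$. A second minimax interchange shows that $\Phi_2$ is the minimum, over the same $(a,c,r)$, of
$$\Psi_n(a,c,r)=-a+\max_{\omega\in[0,1]^J}\{\mathbb P_n\omega(a+cU+rN-R)-r\hat d\,(\mathbb P_n\omega^2)^{1/2}\},$$
where $\hat d=\|\boldsymbol\xi\|/\sqrt m=d_n\{1+o_p(1)\}$.

We find $\mathsf v_n$, depending only on the $(Z_i,\eta_i)$, with two properties.

1. $\Psi_n(\bar a_n,0,\varrho d_n)\le\mathsf v_n+o_p(d_n^2)$.
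2. For each $\epsilon>0$ there is $\epsilon'>0$ such that, whp, $\Psi_n\ge\mathsf v_n+\epsilon'd_n^2$ throughout the part of the box where $\max(|a-\bar a_n|,|r-\varrho d_n|)\ge\epsilon d_n$.

*Case $d>0$.* Take $\mathsf v_n=\Psi_*$. For $c=0$ and $r>0$, formula (A.7) holds for $\Psi_n$ with
$$Q_n=-a+\mathbb P_nH_t(y)-r^2\hat d^2t/2.$$
By (A.3) and monotonicity, $\mathbb P_nH_t(y)$ converges uniformly in $t\in[0,\infty]$. Hence $\Psi_n(a,0,r)\to\Psi(a,r)$ in probability.

On the box, $\omega$ may be restricted to vanish outside $\{R\le C\bar v\}$. So $\Psi_n$ has an $O_p(1)$ Lipschitz constant, and the convergence is uniform. Lemma 3 now gives both properties.

*Case $d=0$.* Here $\varrho=1/\lambda$. Take $\mathsf v_n=L^0(a_n,0,0)-d_n^2/(2\lambda)$. The bound $(\mathbb P_n\omega^2)^{1/2}\le(1+\mathbb P_n\omega)/2$ gives
$$\Psi_n\ge L^0(a-r\hat d/2,c,r)-r\hat d=\mathsf v_n+\tfrac\lambda2\{(a-a_n)^2+(r-\varrho d_n)^2\}+o_p(d_n^2).$$
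The equality holds uniformly by Lemma 2, because $\Gamma_n=O_p(m^{-1/2})=o_p(d_n)$. This proves property 2.

For property 1, let $r=\varrho d_n$, $\mathcal E=\{R\le a_0\}$ and $\kappa_n=r\hat d/(\mathbb P_n\mathbf 1_{\mathcal E})^{1/2}$. The Cauchy–Schwarz inequality gives
$$\Psi_n(a_n,0,r)\le L^0(a_n,0,r)-\kappa_n\,\mathbb P_n\mathbf 1(\mathcal E,\ a_n+rN-R\ge\kappa_n).$$
The subtracted term is $rd_n\{1+o_p(1)\}$, so Lemma 2 gives property 1.

The box is convex, and the set in property 2 is a finite union of product sets of the kind considered above. The two comparison inequalities therefore transfer both bounds to the corresponding minima of $L$. Whp, all minimizers over the box lie in its interior with respect to $(a,w)$. By convexity, they are exactly the minimizers over $\{|c|\le c_n\}$. Finally, $\mathsf v_n\to\Psi_*$ in probability. ∎

When $L(\cdot,0,\cdot)$ has a minimum, linear programming duality supplies a *dual vector* $\omega\in[0,1]^J$ with
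$$\mathbb P_n\omega=1,\qquad\mathbb P_n\omega W=\bar W,\qquad-\mathbb P_n\omega R=\min L(\cdot,0,\cdot).\tag{A.8}$$
The numbers $1-\omega_i$ are regression rank scores in the sense of Gutenbrunner and Jurečková (1992).

**Lemma 5.** *Let $p\to\infty$ and $d_n\to d$. Uniformly over dual vectors, $\mathbb P_n\omega B=O_p(1)$ and, for each $K\in(0,\infty]$,*
$$\mathbb P_n\omega^2S^2\mathbf 1(B\le K)\to V_K:=\int\omega_*^2S^2\mathbf 1(B\le K)\,\mathrm d\mu\quad\text{in probability}.$$

*Proof.* Put
$$\mathcal D(\omega)=\mathbb P_n\{(\omega-\omega_*)^2+\omega(y_*)_-\},\qquad f_j=\{B-j-4(y_*)_-\}_+.$$
The function $f_0$ is $\mu$-integrable. Under (E1), it is at most $2|a_*+r_*N|$ and vanishes unless $R\le2|a_*+r_*N|$. Under (E2), it is at most $S^2\mathbf 1(R\le a_*+r_*N+S^2/4)$. Hence $\int f_j\,\mathrm d\mu\to0$ as $j\to\infty$.

Since $\omega_*=0$ where $y_*<0$,
$$\mathbb P_n\omega B\le4\mathcal D+\mathbb P_nf_0,\qquad\mathbb P_n(\omega-\omega_*)^2B\le(j+4)\mathcal D+\mathbb P_nf_j.\tag{A.9}$$
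By (A.3), the conclusions hold whp, to any prescribed accuracy, for all $\omega$ with sufficiently small $\mathcal D(\omega)$.

*Case $d=0$.* By (A.8) and Lemma 4,
$$\mathbb P_n|\omega-\omega_*||y_*|=\mathbb P_n(y_*)_+-a_0-\min L(\cdot,0,\cdot)=o_p(1).$$
Since $\mu(|y_*|\le\epsilon)\to0$ as $\epsilon\to0$, we obtain $\mathcal D=o_p(1)$.

*Case $d>0$.* Fix $\epsilon>0$ and $K$. Let $\Omega_n$ be the compact set of $\omega\in[0,1]^J$ with $\mathbb P_n\omega=1$ for which
$$\mathbb P_n\omega B\ge1+\int f_0\,\mathrm d\mu\qquad\text{or}\qquad|\mathbb P_n\omega^2S^2\mathbf 1(B\le K)-V_K|\ge\epsilon.$$
This set does not depend on the $W_i$. If it contains a dual vector, then by (A.8) and Lemma 4,
$$\max_{\omega\in\Omega_n}\min_{\|w\|\le r_*}\mathbb P_n\omega(w^\top W-R)\ge\min L(\cdot,0,\cdot)-r_*\|\bar W\|=\Psi_*+o_p(1).$$
Apply the first comparison inequality to the negative of the left side, with the roles of $w$ and $\omega$ exchanged. It then suffices to find $\epsilon'>0$ such that, whp, throughout $\Omega_n$,
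$$\mathcal K(\omega):=-a_*+\mathbb P_n\omega y_*-r_*\hat d(\mathbb P_n\omega^2)^{1/2}<\Psi_*-\epsilon'.$$

With $t=(\mathbb P_n\omega^2)^{1/2}/(r_*\hat d)$, strong concavity gives
$$\mathcal K(\omega)\le Q_n(a_*,r_*,t)-\mathbb P_n\Big\{\frac{(\omega-[ty_*])^2}{2t}+\omega(y_*)_-\Big\}.$$
The function $Q(a_*,r_*,\cdot)$ has its unique maximum $\Psi_*$ at $t_*$, and $Q_n$ converges as in Lemma 4. Hence, whp, $\mathcal K(\omega)\ge\Psi_*-\epsilon'$ forces both $|t-t_*|$ and the subtracted term below a bound that tends to zero with $\epsilon'$.

Since $|[ty_*]-\omega_*|\le|t-t_*|(y_*)_+$, the same is true of $\mathcal D(\omega)$. For small $\epsilon'$, (A.9) then excludes $\omega$ from $\Omega_n$. ∎

We next show that the omitted observations do not affect the fit. By (ii), there is $c_\delta>0$ such that every $i\notin J$ has $Y_i\ge c_\delta$ under (E1), and $g(Z_i)\ge c_\delta$ under (E2).

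**Lemma 6.** *Let $(u,b,\gamma)$ be a function of $J$, $(Z_i)_{i\le n}$, $(\eta_i,W_i)_{i\in J}$ and $\bar W$. For fixed $K$, let $\mathcal A$ be the event*
$$|u|\le c_\delta/4,\qquad|b|\le K(n^{-1/2}+s_n),\qquad\|\gamma\|\le Kh.$$
*The probability that $\mathcal A$ occurs and $Y_i\le u+bZ_i+\gamma^\top W_i$ for some $i\notin J$ tends to zero.*

*Proof.* Whp at least $n/2$ indices lie outside $J$. Let $\bar W'$ be the mean of their $W_i$. On $\mathcal A$ we have $\gamma^\top\bar W'=o_p(1)$. Given the variables listed in the statement, each $\gamma^\top(W_i-\bar W')$ with $i\notin J$ is centered normal, with variance at most $K^2h^2$ on $\mathcal A$.

Under (E1), $h\log n=h\log m+h\log(1/\tau)\to0$. So on $\mathcal A$, the maxima of $|bZ_i|$ and $|\gamma^\top W_i|$ over $i\notin J$ are $o_p(1)$. The claim follows.

Under (E2), $n^{-1/2}\le s_n$ for large $n$, and the omitted $\eta_i$ are conditionally independent of all the variables above. By (A.1), $P(\eta\le x)\le\tau h^{-1/2}e^{x/h}$. The expected number of violations on $\mathcal A\cap\{|\gamma^\top\bar W'|\le c_\delta/4\}$ is therefore at most
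$$2mh^{-1/2}\exp\Big(-\frac{c_\delta}{2h}+\frac{K^2}2+\frac{2K^2}{mh}\Big),$$
which tends to zero by (2.1). ∎

### A.4. Proof of Theorem 1

**Step 1: a deterministic center.** Let $z_n=O(n^{-1/2})$. We claim that whp $F_{I,z_n}$ has a minimizer, and that the minimizer $(\tilde u,\tilde b,\tilde\gamma)$ of least norm satisfies
$$\tilde u=o_p(1),\qquad\left(\frac{\tilde b-z_n}{s_n\sqrt V},\ \frac{\|\tilde\gamma\|^2}{\varrho^2h^2d_n^2}\right)\Rightarrow(N_2,\mathcal X).\tag{A.10}$$

For fixed $p$, apply Lemma 2 with $J=I$, $b_n=z_n$ and $N=W$. The term $w^\top\bar W$ is $o_p(d_n^2)$ for $w=O(d_n)$. By convexity, minimizers exist whp and satisfy
$$(a-a_n,c,w)=-(\Gamma_{n1}/\lambda,\ \Gamma_{n2},\ \Gamma_{n3}/\lambda)+o_p(m^{-1/2}).$$
This gives (A.10).

Now let $p\to\infty$. Fix $x\in\mathbb R$, and take $b_n=z_n+xs_n$ and $J=I_{b_n}$. The program $L(\cdot,0,\cdot)$ depends only on
$$\mathcal F=\big(J,\ (|S_i|,\eta_i)_{i\in J},\ (W_i)_{i\le n}\big).$$
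By Lemma 4, whp it has a minimizer and a dual vector $\omega$. Choose both to be $\mathcal F$-measurable.

By Lemmas 4 and 6, whp every omitted observation lies above the fitted hyperplane. Thus $F_{I,z_n}$ and $F_{J,z_n}$ have the same minimum at the slope $b_n$. Define the convex profile $\Pi(b)=\inf_{u,\gamma}F_{I,z_n}(u,b,\gamma)$. Since $F_{I,z_n}\ge F_{J,z_n}$, (A.8) gives, for all $b$,
$$\Pi(b)\ge\Pi(b_n)+ms_n(b-b_n)A_n(x),\qquad A_n(x)=s_n^{-1}\mathbb P_n\omega(Z-z_n).\tag{A.11}$$

Decompose
$$A_n(x)=x+s_n^{-1}\mathbb P_n\omega(M-b_n)+(mh)^{-1/2}\sum_{i\in J}\omega_i(Z_i-M_i).$$
The middle term is $o_p(1)$, by Lemmas 1 and 5 and (A.5).

Given $\mathcal F$, the summands in the last term are independent and centered. Those with $B_i\le K$ are uniformly $O(m^{-1/2})$ after scaling, and their total conditional variance tends to $V_K$. The remaining summands have total conditional variance at most $C(V-V_K)+o_p(1)$. Applying the Lindeberg theorem and then letting $K\to\infty$ gives $A_n(x)\Rightarrow N(x,V)$.

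When $A_n(-x)<0<A_n(x)$ for some $x>0$, (A.11) bounds the linear program below, so it has a minimizer. Taking $x$ large shows that a minimizer exists whp. By (A.11) again, $A_n(x)>0$ implies $\tilde b\le z_n+xs_n$, and $A_n(x)<0$ implies $\tilde b\ge z_n+xs_n$. Hence $(\tilde b-z_n)/s_n\Rightarrow N(0,V)$.

Finally, apply Lemma 4 with $J=I$, $b_n=z_n$ and $c_n=(d_nm^{-1/2})^{1/2}$. The $c$-coordinate of our minimizer is $O_p(m^{-1/2})=o_p(c_n)$, so whp it is one of the minimizers described there. This completes the proof of (A.10).

**Step 2: the sample center.** Let
$$\mathcal G=\big(I,\ (Z_i,\eta_i)_{i\in I},\ (W_i)_{i\le n}\big).$$
Given $\mathcal G$, the $Z_i$ with $i\notin I$ are i.i.d. with a symmetric density that does not depend on $n$. By Prokhorov's theorem, the conditional law of $\sqrt n\bar Z$ is within $o_p(1)$ in total variation of
$$N\Big(n^{-1/2}\sum_{i\in I}Z_i,\ 1-E(Z_1^2;\,1\in I)\Big).$$
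The mean has expected absolute value at most $\delta$, and the variance is within $\delta^2$ of one. Let $N_1$ be an independent standard normal variable. The total variation distance between $(\mathcal G,\sqrt n\bar Z)$ and $(\mathcal G,N_1)$ then has upper limit at most $C_0\delta$, for an absolute constant $C_0$.

The function $F_{I,z}$ depends only on $(\mathcal G,z)$. Conditioning on $N_1$ in (A.10) gives the joint limit in Theorem 1 for the minimizer of $F_{I,N_1/\sqrt n}$, with $N_1/\sqrt n$ in place of $\bar Z$. So this limit, and the bound on $\tilde u$, hold for $F_{I,\bar Z}$ up to a limiting error of $C_0\delta$ in probabilities.

**Step 3: the full program.** By Lemma 6, outside an event of limiting probability at most $C_0\delta$, the minimizer of $F_{I,\bar Z}$ leaves all omitted observations above its hyperplane. The full objective dominates $F_{I,\bar Z}$ and agrees with it at that point. Every solution of (1.2) then minimizes $F_{I,\bar Z}$.

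The minimizing slope of $F_{I,\bar Z}$ is almost surely unique when it exists. Indeed, after profiling out $u$, the minimizing slopes form the subdifferential at $m(\bar Z,\bar W)$ of a convex conjugate determined by the observations in $I$. Given those observations, and provided some index is omitted, $(\bar Z,\bar W)$ has a density. A subdifferential has at most one element almost everywhere.

Thus $(\hat b,\hat\gamma)$ has the stated limit up to an error of $2C_0\delta$ in probabilities. Neither the estimator nor the limit depends on $\delta$, so letting $\delta\to0$ proves the theorem. ∎

### A.5. Proof of Theorem 2

We have $\cot\theta_n=|\hat b|/\|\hat\gamma\|$ and $n^{-1}+Vh/m=(\tau+Vh)/m$. Pass to a subsequence along which $\tau/(\tau+Vh)$ converges. Theorem 1 gives
$$\left(\frac{\hat b}{\{(\tau+Vh)/m\}^{1/2}},\ \frac{\|\hat\gamma\|}{\varrho hd_n}\right)\Rightarrow(N,\mathcal X^{1/2}),$$
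where $N$ is standard normal and independent of $\mathcal X$. The limit is the same for all such subsequences, which proves the first assertion.

Under (i)–(iii), every subsequence has a further subsequence satisfying the assumptions of Theorem 1. Along it, $\Delta_n^2\asymp ph^2/(\tau+h)$. Since $0<|\mathsf t|<\infty$ almost surely, the remaining assertions follow. ∎

### A.6. Proof of Theorem 3

Under (E1), $h\asymp\tau^{1/k}$, so the ratio in (2.3) has order $p\tau^q$, where $q=\max(2/k-1,1/k)>0$. At admissible levels this is at least a constant times $p^{1+q}/n^q$. Also,
$$\frac q{1+q}=\max\Big(\frac34-\frac\alpha2,\ \frac2{3+2\alpha}\Big).$$
Theorem 2 now gives necessity and asymptotic orthogonality. If $p=o(n^{q/(1+q)})$, then (2.4) is admissible and $p\tau^q\to0$, which gives sufficiency.

Under (E2), $\tau=o(h)$, so the ratio in (2.3) is asymptotic to $ph$. Admissible levels have $\tau\ge1/n$ eventually, so $h$ is at least a constant times $(\log n)^{-1/2}$. This gives necessity and asymptotic orthogonality. If $p=o(\sqrt{\log n})$, then (2.4) eventually equals $(\log n)/n$. This level is admissible and has $h\asymp(\log n)^{-1/2}$, so $ph\to0$. ∎

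## References

Angrist, J., Chernozhukov, V. and Fernández-Val, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica* **74**, 539-563.

Bahmani, S. and Romberg, J. (2017). Phase retrieval meets statistical learning theory: a flexible convex relaxation. *Proc. AISTATS*. arXiv:1610.04210.

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *Adv. Neural Inf. Process. Syst.* **34**.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97-114. Wadsworth.

Chen, P., Fannjiang, A. and Liu, G.-R. (2015). Phase retrieval with one or two diffraction patterns by alternating projections of the null vector. arXiv:1510.07379.

Chernozhukov, V. (2005). Extremal quantile regression. *Ann. Statist.* **33**, 806-839.

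Cook, R. D. and Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.* **86**, 328-332.

Gijbels, I., Mammen, E., Park, B. U. and Simar, L. (1999). On estimation of monotone and concave frontier functions. *J. Amer. Statist. Assoc.* **94**, 220-228.

Goldstein, T. and Studer, C. (2018). PhaseMax: convex phase retrieval via basis pursuit. *IEEE Trans. Inform. Theory* **64**, 2675-2689.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, 84-106. Springer.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *Ann. Statist.* **20**, 305-330.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33-50.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Amer. Statist. Assoc.* **87**, 1025-1039.

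Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009-1052.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **19**, 703-773.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econom. Theory* **7**, 186-199.

Prendergast, L. A. and Garnham, A. L. (2016). Response and predictor folding to counter symmetric dependency in dimension reduction. *Aust. N. Z. J. Stat.* doi:10.1111/anzs.12170.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Dokl. Akad. Nauk SSSR* **83**, 797-800.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

Thrampoulidis, C. and Rawat, A. S. (2017). Lifting high-dimensional nonlinear models with Gaussian regressors. arXiv:1712.03638.

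Zhu, L., Huang, M. and Li, R. (2012). Semiparametric quantile regression with high-dimensional covariates. *Statist. Sinica* **22**, 1379-1401.
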